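# Lower Bounds for Rumor Spreading Using Small Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

With long messages, gossip spreads a rumor almost as fast as flooding. With messages of polylog $n$ bits, the best published bound on $n$-node graphs of diameter $D$ is $\tilde O(D+\sqrt n)$ rounds. It is due to Dufoulon, Moses Jr. and Pandurangan [PODC 2026], who conjectured that it is optimal. We prove two polynomial lower bounds for this message size. Both hold for randomized algorithms with shared randomness, and for every diameter bound $D$ above a constant multiple of $\log n$.

1. In the standard $KT_1$ model, every gossip algorithm needs $\tilde\Omega(n^{1/6}D^{1/3})$ rounds, however it uses identifiers. Hence no algorithm runs in $\tilde O(D+n^{1/4-\varepsilon})$ rounds on all graphs.
2. Suppose that the two ends of each edge initially know a unique name for the edge, but not each other's identifiers. This knowledge suffices for graph sketches and for the algorithm above. Then $\tilde\Omega((nD)^{1/3})$ rounds are needed, so in this model the additive $\sqrt n$ cannot be improved polynomially.

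Both bounds follow from time–message trade-offs in CONGEST. Spreading a rumor in $T\ge D$ rounds takes $\tilde\Omega(n^{3/2}D/T^2)$ messages in $KT_1$, and $\tilde\Omega(n^2D/T^2)$ messages with named edges. We do not settle the conjecture for unrestricted $KT_1$ algorithms.

## 1 Introduction

In rumor spreading, one node of an unknown connected graph holds a rumor that must reach every node. Flooding takes $D$ rounds but uses every edge. A gossip algorithm lets each node place only one call per round. If messages may be long, this restriction costs almost nothing: $O(D+\operatorname{polylog} n)$ rounds suffice [CHKM17] (see also [H15]).

For small messages, Ghaffari and Kuhn [GK18] obtained $\tilde O(\sqrt{nD})$ rounds. Dufoulon, Moses Jr. and Pandurangan [DMP26] improved this to $\tilde O(D+\sqrt n)$ and conjectured a matching lower bound.

The usual way to prove such a bound is to hide an important edge among many useless ones. Graph sketches [AGM12, KKT15] defeat the usual constructions. When a set of nodes adds up its sketches, the internal edges cancel, and a bridge out of the set is found at once. A lower bound must hide edges from these cancellations and from every other use of short messages. This leads to the question we study.

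> **How much slower than flooding must rumor spreading be, if nodes may send only few, small messages?**

### 1.1 Model

The network is a simple connected $n$-node graph with distinct IDs from $[n^3]$. Rounds are synchronous, and all nodes start together. Messages have at most $b\ge\log_2 n$ bits. A node becomes *informed* when it receives a message from an informed node. Initially only the source is informed.

In CONGEST, a node may send a message over each incident edge in each round. In GOSSIP-CONGEST [DMP26], each node calls at most one neighbor per round and answers every call it receives. Thus $T$ gossip rounds can be run as $2T$ CONGEST rounds with at most $2nT$ messages.

We consider two kinds of initial knowledge.

- **$KT_1$.** A node knows its own ID and the set of its neighbors' IDs.
- **Named edges.** Edges have distinct names from $[n^3]$ and arbitrary orientations. A node knows its own ID and the name and orientation of each incident edge. Orientations do not restrict communication.

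Apart from the range of names, the second model is weaker, since a pair of IDs can serve as a name. The algorithms of [DMP26] run in it: they use their initial knowledge of neighbors' IDs only to index and sign the coordinates of sketches. The same is true of [KKT15, GK18, GP18].

Nodes may know $n$ and $D$, share random bits, and compute without limit. An algorithm *takes $T$ rounds and $M$ messages* on a class of networks if the following holds on each of them. With probability at least $2/3$ all nodes are informed within $T$ rounds, and the expected number of messages in these rounds is at most $M$. In particular $M\ge\frac23(n-1)$.

We assume that $n$ is large. The notations $\tilde O$ and $\tilde\Omega$ assume $b=\operatorname{polylog} n$ and hide polylogarithmic factors. Below, $c_0$ is an absolute constant.

### 1.2 Our Contributions

**A lower bound for all $KT_1$ algorithms (see Section 4).** Our main result holds in the model of [DMP26] with no further restriction.

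**Theorem 1.** *Let $c_0\log n\le D<n$, and consider $KT_1$ algorithms on the $n$-node graphs of diameter at most $D$. A CONGEST algorithm that takes $T\ge D$ rounds and $M$ messages has*
$$M=\Omega\!\left(\frac{n^{3/2}D}{T^2\,b^{3/2}\log n}\right).$$
*A GOSSIP-CONGEST algorithm needs $\Omega\big(n^{1/6}D^{1/3}/(b^{1/2}\log^{1/3}n)\big)$ rounds.*

**A stronger bound with named edges (see Section 3).**

**Theorem 2.** *Let $c_0\log n\le D<n$, and consider named-edge algorithms on the $n$-node graphs of diameter at most $D$. A CONGEST algorithm that takes $T\ge D$ rounds and $M$ messages has*
$$M=\Omega\!\left(\frac{n^{2}D}{T^2\,b\log^3 n}\right).$$
*A GOSSIP-CONGEST algorithm needs $\Omega\big((nD/b)^{1/3}/\log n\big)$ rounds.*

| Result | Initial knowledge | Gossip rounds |
|---|---|---|
| [GK18] | named edges or $KT_1$ | $\tilde O(\sqrt{nD})$ |
| [DMP26] | named edges or $KT_1$ | $\tilde O(D+\sqrt n)$ |
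| Theorem 1 | $KT_1$ | $\tilde\Omega(n^{1/6}D^{1/3})$ |
| Theorem 2 | named edges | $\tilde\Omega(n^{1/3}D^{1/3})$ |

*Table 1. Rumor spreading with polylog $n$-bit messages. The lower bounds assume $D\ge c_0\log n$.*

**Applications (see Section 5).** A gossip time of $\tilde O(D+n^\eta)$ on all graphs requires $\eta\ge1/4$ in $KT_1$, and $\eta\ge1/2$ with named edges. The second statement proves the conjecture of [DMP26] for named edges, read as a claim about the additive term. We do not prove a $\sqrt n$ bound on graphs of small diameter in either model.

With named edges, we also show that $\tilde\Theta(n^2/D)$ messages are necessary and sufficient for $\tilde O(D)$ rounds. Finally, the exponents $1/6$ and $1/3$ can be approached on graphs of constant diameter.

### 1.3 Technical Overview

**Hiding shortcuts in a ladder (see Section 3).** We arrange groups of nodes, called *sites*, in a long ladder. Adjacent sites are joined by many edges. A few additional edges run along *chords* of the ladder and make the diameter small. A site sees a set of edge names, but not where they lead.

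Each name on a rung or rail is one among many, so a short transcript barely depends on whether it is present. This argument does not apply to the rare names on chords. We reach them through an impossible input, on which *every* site of an interval $[i,j]$ holds the same name.

The interval can be tiled by ladder edges in two ways, one using rung $i$ and the other using rung $j$. The impossible input is therefore close both to "the name is on rung $i$" and to "the name is on rung $j$". Cutting and pasting these two inputs puts the name on the chord from $i$ to $j$.

The tiles are disjoint, so their squared Hellinger distances add up to a constant factor. The loss is thus linear in $j-i$. Moving the name step by step would lose $(j-i)^2$.

**From names to identifiers (see Section 4).** In $KT_1$, a name becomes a pair of new nodes, called *ports*. The ladder argument now needs the traffic between sites to be smaller than the number of ports, although every port may send many messages.

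We hide each edge between ports among the random edges inside the sites. With $\kappa$ bits per node, only about $\kappa\sqrt m$ of $m$ such edges are then noticed. To prove this, we disregard the behavior of $\sqrt m$ random nodes of each site, at a cost equal to the length of their messages. The edges to these nodes then act as private noise for each port.

### 1.4 Related Work and Comparison

Awerbuch, Goldreich, Peleg and Vainish [AGPV90] proved that $KT_1$ broadcast needs a message per edge, up to a constant factor, if IDs may only be compared. King, Kutten and Thorup [KKT15] avoided this bound by hashing, and used $\tilde O(n)$ messages. Gmyr and Pandurangan [GP18] achieved $\tilde O(D+n^{1-\delta})$ rounds with $\tilde O(n^{1+\delta})$ messages. Izumi, Kitamura and Masuzawa [IKM26] improved that trade-off for small diameter. Whether $\tilde O(D)$ rounds and $\tilde O(n)$ messages can be achieved together in $KT_1$ CONGEST was asked in [DPRS24]. Theorem 1 shows that they cannot.

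Robinson [R21] proved information-theoretic lower bounds in $KT_1$, including gossip bounds, for constructing $(2t-1)$-spanners. These vanish at logarithmic stretch and do not apply to rumor spreading.

Our tools come from information complexity. The cut-and-paste method and Lemma 3 are due to Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04]. Their lower bound for $\ell_\infty$ estimation is the step-by-step argument mentioned above. Lemma 4 is due to Jayram [J09]. Paying for a short part of a transcript by guessing it is a standard device in direct product theorems.

## 2 Preliminaries

### 2.1 Information and Hellinger Distance

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. The squared Hellinger distance is $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. The function $h$ is a metric, and $h^2$ is convex. Discarding part of the outcome cannot increase $h^2$. If two pairs have the same first marginal, their $h^2$ is the average of the conditional ones.

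We use Pinsker's inequality and the following standard facts.

- **(F1)** If $P(\mathcal E)=0$, then $Q(\mathcal E)\le2h^2(P,Q)$.
- **(F2)** $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$. For bits with means $r$ and $t$, this gives $\mathrm{KL}\ge(\sqrt r-\sqrt t)^2$.
- **(F3)** If $Q$ is a product distribution, then $\mathrm{KL}(P\|Q)$ is at least the sum of the divergences of the marginals.
- **(F4)** Let $Y_1,\dots,Y_k$ be independent fair bits. Let $P_{i,y}$ be the law of a random variable $\Pi$ given $Y_i=y$. Then $\sum_ih^2(P_{i,0},P_{i,1})\le2\sum_iI(Y_i;\Pi)\le2H(\Pi)$.

A message sent in the first $n$ rounds is described, together with its round and edge, by $O(b)$ bits. So a random list of such messages with expected length $k$ has entropy $O(b(1+k))$.

### 2.2 Blackboard Protocols

Suppose players with independent private coins communicate on a blackboard. On inputs $s=(s_1,\dots,s_k)$, the transcript has a law of the form $P_s(\pi)=\prod_if_i(\pi,s_i)$.

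**Lemma 3 ([BJKS04]).** *For two players, $h^2(P_{xy},P_{xy'})\le2h^2(P_{xy},P_{x'y'})$.*

*Proof.* By the product form and the AM–GM inequality,
$$\sqrt{P_{xy}P_{xy'}}+\sqrt{P_{x'y}P_{x'y'}}\ge2\sqrt{P_{xy}P_{x'y'}}$$
at every transcript. Sum over the transcripts, and note that the second sum is at most 1. ∎

**Lemma 4 ([J09]).** *Let each player have one input bit, and let $P_S$ be the law of the transcript when exactly the players in $S$ have a 1. Then $h^2(P_\emptyset,P_S)\le4\sum_{i\in S}h^2(P_\emptyset,P_{\{i\}})$.*

*Proof.* Put $v_S=\sqrt{P_S}$. For disjoint $S$ and $S'$, the product form gives $\|v_S-v_{S'}\|=\|v_\emptyset-v_{S\cup S'}\|$. For any $k$ sets,
$$\sum_{i<j}\|v_{S_i}-v_{S_j}\|^2\le k\sum_i\|v_\emptyset-v_{S_i}\|^2 .$$
Let the sets be disjoint and $k$ even. Merging them along a random perfect matching multiplies $\sum_i\|v_\emptyset-v_{S_i}\|^2$ by at most $k/(k-1)$ in expectation. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

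## 3 Rumor Spreading with Named Edges

Sections 3.1 and 3.2 serve both models. Section 3.3 proves Theorem 2.

### 3.1 Ladder Protocols

The *ladder* of length $L$ has sites $\alpha_0,\dots,\alpha_L$ and $\beta_0,\dots,\beta_L$. Its edges are the *rails* $\{\alpha_t,\alpha_{t+1}\}$ and $\{\beta_t,\beta_{t+1}\}$, and the *rungs* $\rho_t=\{\alpha_t,\beta_t\}$. A *chord* is a pair $\{\alpha_i,\beta_j\}$ with $j-i$ positive and even. It has *interval* $[i,j]$ and *length* $j-i$. Give $\alpha_t$ the parity of $t$ and $\beta_t$ the opposite parity. Every ladder edge and every chord then joins an even site to an odd site.

A *layer* is a set of chords with pairwise disjoint intervals. A *chord system* is a nonempty set of at most $L$ chords, partitioned into layers. Its *weight* $W$ is the sum, over the layers, of the largest length in the layer. Its *diameter* is that of the ladder with the chords added.

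In a *ladder protocol*, the sites are the players of a blackboard protocol. All sites see a random variable $\omega$. Each ladder edge $e$ has a random variable $X_e$ seen by its two ends, and these variables are independent given $\omega$. Each site also has private coins and one input bit. We identify an input with the set of sites whose bit is 1.

For a set $F$ of ladder edges, let $d_F(S,S')$ be the squared Hellinger distance between the laws of
$$\big(\omega,\ (X_e)_{e\notin F},\ \text{transcript}\big)$$
on inputs $S$ and $S'$. Enlarging $F$ cannot increase $d_F$. We write $d$ when $F$ contains all ladder edges.

**Lemma 5 (ladder lemma).** *For every ladder protocol and every layer $\mathcal A$,*
$$\sum_{c\in\mathcal A}d(\emptyset,c)\le98\max_{\mathcal M}\sum_{e\in\mathcal M}d_{\mathcal M}(\emptyset,e),$$
*where $\mathcal M$ ranges over the matchings of the ladder.*

*Proof.* For $c=\{\alpha_i,\beta_j\}\in\mathcal A$, let $V_c$ be the set of all sites with index in $[i,j]$. It has the following two perfect matchings.

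- $\mathcal M_c$ consists of $\rho_i$ and, on both sides, the rails with indices $(i+1,i+2),\dots,(j-1,j)$.
- $\mathcal M'_c$ consists of $\rho_j$ and, on both sides, the rails with indices $(i,i+1),\dots,(j-2,j-1)$.

The unions $\mathcal M=\bigcup_c\mathcal M_c$ and $\mathcal M'=\bigcup_c\mathcal M'_c$ are matchings. Fix $c$, and put
$$\sigma=\sum_{e\in\mathcal M_c}d_{\mathcal M}(\emptyset,e),\qquad\sigma'=\sum_{e\in\mathcal M'_c}d_{\mathcal M'}(\emptyset,e).$$

Condition on $\omega$ and $(X_e)_{e\notin\mathcal M}$. The two ends of each $e\in\mathcal M$ then form a single player, with $X_e$ among its private coins. Lemma 4, averaged over the conditioning, gives $d_{\mathcal M}(\emptyset,V_c)\le4\sigma$. Since $d_{\mathcal M}(\emptyset,\rho_i)\le\sigma$, the triangle inequality gives $d_{\mathcal M}(\rho_i,V_c)\le9\sigma$.

Now condition also on the transcript. By the product form, the variables $X_e$ with $e\in\mathcal M$ remain independent. The law of each depends on the input only through the bits at the ends of $e$. The inputs $\rho_i$ and $V_c$ agree on every rung of $\mathcal M$, because all these rungs except $\rho_i$ lie outside $V_c$. So the variables of these rungs have the same conditional law on both inputs, and revealing them does not change the distance.

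Let $R$ be the set of rails. We have shown that $d_R(\rho_i,V_c)\le9\sigma$. In the same way, $d_R(\rho_j,V_c)\le9\sigma'$. Hence $d_R(\rho_i,\rho_j)\le18(\sigma+\sigma')$.

Given $\omega$ and the variables of all rungs, the $\alpha$-sites form one player and the $\beta$-sites another. The input $c$ combines the first player's part of $\rho_i$ with the second player's part of $\rho_j$. By Lemma 3, $d_R(\rho_i,c)\le36(\sigma+\sigma')$.

Finally, $d(\emptyset,\rho_i)\le\sigma$, so $d(\emptyset,c)\le49(\sigma+\sigma')$. Sum over $c$. ∎

### 3.2 Random Ladder Networks

Fix a chord system with $2T\le L\le n$. Let $\mu=8\ln n$, and let the integer $g$ and the number $\theta\in(0,1]$ satisfy $\theta g\ge2\mu$.

There are $6Lg$ *names*. Put $p=1/(6L)$. Each name $a$ independently receives at most one *location*: each ladder edge with probability $p$, and each chord with probability $p\mu/g$. It also receives a fair bit $Y_a$ and a bit $Z_a$ with mean $\theta$, all independently. The *state* of a name is defined as follows.

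- A name on a ladder edge is *absent* if $Y_a=0$, *idle* if $Y_a=1$ and $Z_a=0$, and *linked* if $Y_a=Z_a=1$.
- A name on a chord is always linked.

With probability $1-O(n^{-7})$, every ladder edge and every chord has a linked name.

A site sees the states of the names on its incident ladder edges and chords, and sees all other names as absent. From these states, and from private and public coins, it builds its own part of the network. It does not use the locations. Each linked name produces one edge between the two sites, called a *link*, and there are no other edges between sites. The source lies in $\alpha_0$. The construction inside a site depends on the model and is given later.

The sites can simulate $T$ rounds of an algorithm on a blackboard. Each runs its own nodes and writes down the messages they send over links, with the names. To the end of each of its links, it delivers the first message of that round which another site wrote under the link's name. This rule is defined even when the sites see inconsistent states. Let $\Pi$ be the transcript on the random network.

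Each name $a$ defines a ladder protocol:

- $\omega$ consists of the public coins, including those of the algorithm, and the locations of the other names.
- $X_e$ consists of the bits of the other names located on $e$.
- The input bit of a site says whether it treats $a$ as linked or as absent.

Write $d_F^a$ for the distances of this protocol, and set
$$\Delta=p\max_{\mathcal M}\sum_a\sum_{e\in\mathcal M}d^a_{\mathcal M}(\emptyset,e).$$

**Lemma 6.** *If, with probability at least $1/2$, all nodes of the random network are informed within $T$ rounds, then $\Delta\ge gL/(784\,\mu W)$.*

*Proof.* Call a link *used* if it carries a message in these rounds. A name that every site treats as absent is never used. By (F1), the probability that $a$ is located on a chord $c$ and is used is at most $2(p\mu/g)\,d^a(\emptyset,c)$.

Apply Lemma 5 to the protocol in which $a$ is uniformly random and is included in $\omega$. It follows that each layer has at most $196\mu\Delta/g$ used links in expectation. So the lengths of the used chord links have expected sum at most $196\mu\Delta W/g$.

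If the rumor reaches $\alpha_L$, it travels along a path of at most $T\le L/2$ edges. The chord links on this path are used, and have total length at least $L/2$. Hence the expected sum is at least $L/4$. ∎

### 3.3 Analysis

**Proposition 7.** *Take a chord system with $2T\le L\le n$, weight $W$ and diameter $D_0$. A named-edge algorithm that takes $T$ rounds and $M$ messages on the $n$-node graphs of diameter at most $4D_0+3$ has*
$$M=\Omega\!\left(\frac{n^2}{LW\,b\log^3n}\right).$$

*Proof.* Let $r=\lceil12\log_2n\rceil$, $w=\lfloor n/(2r(L+1))\rfloor$, $g=w^2$ and $\theta=1$. If $g<\mu W$, the claimed bound is $O(n)$ and holds trivially. So assume $g\ge\mu W\ge2\mu$.

Divide the names equally among *cells* indexed by $[w]^2$. Each site is a clique on the nodes $[w]\times[r]$. Any remaining nodes join the clique of $\alpha_0$. The nodes have fixed IDs, and the clique edges have fixed names of their own.

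Consider the $l$-th smallest name that a site sees as linked in cell $(i,j)$. An even site attaches it to node $(i,l)$, and an odd site to node $(j,l)$, with $l$ taken modulo $r$. Links are oriented from even to odd sites.

A site meets at most $W$ chords, so it sees at most $5/2$ linked names per cell in expectation. By a Chernoff bound, with probability $1-O(n^{-7})$ no site sees more than $r$ in any cell. Two links with the same endpoints would then have the same cell and the same rank $l$, so the graph is simple.

Thus, with probability $1-O(n^{-7})$, the network is simple and has diameter at most $4D_0+3$. The other outcomes add $o(1)$ to the expected number of messages. Therefore Lemma 6 applies, and $H(\Pi)=O(bM)$.

Fix a matching $\mathcal M$. Condition on the public coins, all locations, and the bits of the names located outside $\mathcal M$. Apply (F4) to the remaining bits $Y_a$ and average. Since a name is located on a given edge with probability $p$, this gives
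$$p\sum_a\sum_{e\in\mathcal M}d^a_{\mathcal M}(\emptyset,e)\le2H(\Pi).$$
So $\Delta=O(bM)$. Lemma 6 now gives $bM=\Omega(w^2L/(\mu W))$, as required. ∎

**Lemma 8.** *If $c_0\log n\le D\le T\le n/4$, there is a chord system with $2T\le L<4T$, weight $O(T/D)$, and diameter $D_0$ satisfying $4D_0+3\le D$.*

*Proof.* Let $L$ be the power of two in $[2T,4T)$. For a large constant $c_1$, let $\lambda^*$ be the least power of two that is at least $c_1L/D$. For $\lambda=2,4,\dots,\lambda^*$, take the chords $\{\alpha_i,\beta_{i+\lambda}\}$ with $\lambda\mid i$. The chords of each length split into two layers, so $W\le4\lambda^*$.

A chord and a rung together change the index by $\lambda$. So every site is within $O(\log L)$ steps of an index divisible by $\lambda^*$, and $D_0=O(\log L+L/\lambda^*)$. Choose $c_1$ and then $c_0$ large enough. ∎

*Proof of Theorem 2.* If $T>n/4$, the message bound is $O(n)$ and is trivial. Otherwise combine Proposition 7 with Lemma 8.

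A gossip algorithm with $T$ rounds is a CONGEST algorithm with $2T$ rounds and at most $2nT$ messages. Here $2T\ge D$, since in some graph of the class a node is at distance $D$ from the source. Substituting in the message bound gives $T^3=\Omega(nD/(b\log^3n))$. ∎

## 4 Rumor Spreading in the $KT_1$ Model

### 4.1 The Network

Fix a chord system with $2T\le L\le n$, weight $W$ and diameter $D_0$. For a small constant $\delta\le1$ chosen at the end, let
$$g=\Big\lfloor\frac n{12(L+1)}\Big\rfloor,\qquad\theta=\frac\delta{b(L+W)},\qquad m=\theta g,\qquad u=\lceil\sqrt m\,\rceil .$$
Assume for now that $m\ge2\mu$. Then $g\ge\mu W$, $\theta\le1/4$ and $u<g/2$. Hidden constants do not depend on $\delta$ until it is chosen.

Each site has $g$ *hubs*, which form a clique. Each name has two potential nodes, its *even port* and its *odd port*. A site builds its part as follows.

1. For each name it sees as idle or linked, it includes the port of its own parity. It joins this port to each hub independently with probability $1/2$, using private coins.
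2. If the name is linked, it adds the ID of the name's other port to this port's neighbor list.
3. It fills up to $6g$ nodes with pendant nodes from its own reserve, attached to a fixed hub.

Site $\alpha_0$ has a fixed number of further pendant nodes, which bring the total to $n$. There are $O(n)$ potential nodes in all. Their IDs form a uniformly random injection into $[n^3]$. This injection is a public coin of the sites, but the algorithm's nodes are not given it.

A site has at most $5g/2$ ports in expectation. With probability $1-O(n^{-6})$, every site has at most $5g$ ports and every port has a hub neighbor. So, with probability $1-O(n^{-6})$, the network has exactly $n$ nodes and diameter at most $4D_0+3$.

### 4.2 Few Links Are Noticed

Fix a ladder edge $e$. Let $M_e$ be the expected number of messages sent or received by the nodes of its two sites, and put
$$\kappa_e=b\,(1+M_e/g).$$
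Let $J$ be the set of idle or linked names located on $e$. We call their ports the *ports of $e$*. Note that $\mathbb E|J|=g/2$.

Let $\Gamma$ be the *log* of all messages in the first $T$ rounds, with their rounds and the IDs of sender and receiver. Let $\Gamma_x$ be the part sent or received by node $x$. For a set $U$ of nodes, let $\Gamma^U$ be the part sent by $U$.

Fix the algorithm's coins. A node with a given neighbor list is *consistent* with a log $\gamma$ if two conditions hold. First, the list contains everyone it communicates with in $\gamma$. Second, on receiving its incoming messages in $\gamma$, it sends exactly its outgoing messages in $\gamma$. We have $\Gamma=\gamma$ exactly when all nodes are consistent with $\gamma$.

The next lemma bounds the cost of disregarding a set $U$ of nodes. Fix all randomness except a vector $\zeta$ of edge indicators, and let $P$ be the law of $\Gamma$. For any distribution $\tau$ of $\zeta$, let $Q_\tau(\gamma)$ be the probability that all nodes outside $U$ are consistent with $\gamma$. Let $\tau_0$ be the true distribution of $\zeta$. The *relaxed posterior* is $\tau_0$ conditioned on all nodes outside $U$ being consistent with $\Gamma$.

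**Lemma 9.** *The expected divergence of the true posterior of $\zeta$ from the relaxed posterior is at most $H(\Gamma^U)$. Moreover, for every $\tau$,*
$$\mathbb E\ln\frac{Q_\tau(\Gamma)}{Q_{\tau_0}(\Gamma)}\le H(\Gamma^U).$$

*Proof.* Given $\zeta$ and the messages sent by $U$, at most one log is consistent with all the other nodes. This follows by induction on the rounds. Hence $\sum_\gamma Q_\tau(\gamma)\Pr[\Gamma^U=\gamma^U]\le1$. By Jensen's inequality,
$$\mathbb E\ln\big(Q_\tau(\Gamma)/P(\Gamma)\big)\le H(\Gamma^U).$$
The two posteriors condition $\tau_0$ on nested events of probabilities $P(\Gamma)\le Q_{\tau_0}(\Gamma)$. Their divergence is therefore $\ln(Q_{\tau_0}(\Gamma)/P(\Gamma))$. Both claims follow. ∎

At each end of $e$, choose a uniformly random set of $u$ hubs, called its *mask*. The masks are used only in the analysis and are independent of the execution.

Let $x$ be a port of $e$. Keep its edges to hubs outside the mask as they are, and count the patterns of edges to the mask that make $x$ consistent with $\Gamma$. Let $N_x^1$ be this count when the link of $x$ is present, and $N_x^0$ when it is not. They are not both zero. Put
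$$\Lambda_x=N_x^1/N_x^0\in[0,\infty].$$
Define the bounded functions
$$\psi(\Lambda)=1-\min(\Lambda,2),\qquad\Psi=2\psi+C\psi^2,$$
where $C$ is an absolute constant fixed in the proof of Lemma 11.

The next lemma uses the fact that an idle port cannot tell the ID of its partner from the ID of a hub.

**Lemma 10.** *Summing over the ports $x$ of the idle names in $J$,*
$$\mathbb E\sum_x\Psi(\Lambda_x)\le O\big(g\kappa_e/u+\sqrt{gu\kappa_e}\big).$$

*Proof.* We treat one end of $e$, with mask $U$. Condition on the locations and bits of all names, and let $s$ be the number of idle names in $J$. For an idle port $x$ at this end, let $k_x=1+H(\Gamma_x)$ under this conditioning. On average over the conditioning, $\sum_xk_x=O(g\kappa_e)$.

*Step 1: replacing the partner by a hub.* Temporarily fix all remaining randomness except the IDs. Fix also the IDs of $x$, of its neighbors and of $U$, and call all other IDs *free*.

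For a free ID $i$, define $\Lambda_x(i)$ like $\Lambda_x$, but with $i$ as the added neighbor. It is a function of $i$ and $\Gamma_x$. Let $\bar\Psi$ be the average of $\Psi(\Lambda_x(i))$ over all free $i$.

Let $S$ be any set of nodes whose IDs have not been fixed. Their IDs are distinct uniformly random free IDs. So their joint entropy is within $O(|S|^2/n^3)\le1$ of the sum of their entropies. It follows that $\sum_{z\in S}I(\mathrm{id}(z);\Gamma_x)\le H(\Gamma_x)+1$. The Pinsker and Cauchy–Schwarz inequalities give
$$\sum_{z\in S}\Big|\mathbb E\big[\Psi(\Lambda_x(\mathrm{id}(z)))-\bar\Psi\big]\Big|=O\Big(\sqrt{|S|\,(H(\Gamma_x)+1)}\Big).\tag{1}$$
We apply (1) twice, each time averaging over what was temporarily fixed.

First take $S$ to be the $s$ idle ports of $e$ at the other end. Exchanging the IDs and hub edges of two of them preserves both the distribution and the network. So $\mathbb E\Psi(\Lambda_x(\mathrm{id}(z)))$ is the same for all $z\in S$, including the partner of $x$. Hence
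$$\mathbb E\Psi(\Lambda_x)\le\mathbb E\bar\Psi+O\big(\sqrt{k_x/s}\big).\tag{2}$$

Next take $S$ to be the hubs of this site that are outside $U$ and not adjacent to $x$. We have $\mathbb E\big||S|/(g-u)-\tfrac12\big|=O(1/\sqrt g)$. Let $z$ be a uniformly random hub of this site outside $U$, and let $\xi_z$ indicate whether it is adjacent to $x$. Then
$$\tfrac12\mathbb E\bar\Psi\le\mathbb E\big[(1-\xi_z)\Psi(\Lambda_x(\mathrm{id}(z)))\big]+O\big(\sqrt{k_x/g}\big),\tag{3}$$
where the expression in brackets is read as zero when $\xi_z=1$.

*Step 2: the bound for a hub.* Put $U^+=U\cup\{z\}$. Given $U^+$, the hub $z$ is uniform in $U^+$ and independent of the execution. Fix $U^+$ and all randomness of the execution, except the edges between $U^+$ and the idle ports of $e$ at this end.

Let $\mathcal F_x\subseteq\{0,1\}^{U^+}$ be the set of patterns that make $x$ consistent with $\Gamma$. Let $q_v$ be the fraction of these patterns that have a 1 at $v$. If $\xi_z=0$, then $\Lambda_x(\mathrm{id}(z))=q_z/(1-q_z)$.

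The true pattern is uniformly distributed, and it lies in $\mathcal F_x$, which is determined by $\Gamma_x$. Thus $(u+1)\ln2\le H(\Gamma_x)+\mathbb E\ln|\mathcal F_x|$. Subadditivity of entropy gives $\ln|\mathcal F_x|\le\sum_v\big(\ln2-\frac12(1-2q_v)^2\big)$. After averaging, we obtain
$$\mathbb E(1-2q_z)^2\le2k_x/u.\tag{4}$$

Disregard $U^+$ as in Lemma 9. The relaxed posterior is the product of the uniform distributions on the sets $\mathcal F_x$. Let $\varepsilon_x$ be the expected divergence of the true posterior of the pattern of $x$ from the uniform distribution on $\mathcal F_x$. The random set $U^+$ sends at most $(u+1)M_e/g$ messages in expectation. By Lemma 9 and (F3), $\sum_x\varepsilon_x=O(u\kappa_e)$ on average.

By Pinsker's inequality, replacing $\xi_z$ by $q_z$ changes the expectation on the right of (3) by $O(\sqrt{\varepsilon_x})$. For the same reason $\mathbb E(1-2q_z)=O(\sqrt{\varepsilon_x})$, since $\mathbb E\xi_z=1/2$.

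For all $q\in[0,1]$,
$$(1-q)\,\Psi\Big(\frac q{1-q}\Big)\le2(1-2q)+O\big((1-2q)^2\big).$$
Indeed, for $q\le2/3$ the left side equals $2(1-2q)+C(1-2q)^2/(1-q)$. For $q>2/3$ it is bounded, while $(1-2q)^2>1/9$.

Combining this inequality with (2), (3) and (4) gives
$$\mathbb E\Psi(\Lambda_x)\le O\Big(k_x/u+\sqrt{\varepsilon_x}+\sqrt{k_x/g}+\sqrt{k_x/s}\Big).$$
Sum over the $s$ ports and remove the conditioning. By Cauchy–Schwarz and $\mathbb Es\le g$, the total is at most $O(g\kappa_e/u+\sqrt{gu\kappa_e}+\sqrt{g\kappa_e})$. ∎

Let $\mathcal C$ consist of the masks and all other randomness, except the bits $Z_a$ for $a\in J$ and the edges between the ports of $e$ and the masks. For $a\in J$, let $h_a^2$ be the squared Hellinger distance between the laws of $\Gamma$ given $(\mathcal C,Z_a=0)$ and given $(\mathcal C,Z_a=1)$. Define
$$\Phi_e=\theta\,\mathbb E\sum_{a\in J}h_a^2 .$$
By (F1), at most $2\Phi_e$ links of $e$ are used in expectation.

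**Lemma 11 (masking lemma).** $\Phi_e=O(\kappa_e\sqrt m+\theta m)$.

*Proof.* Condition on $\mathcal C$, and disregard the union $U$ of the two masks. On average, $H(\Gamma^U)=O(u\kappa_e)$. The relaxed posterior is a product over the names in $J$.

Let $a\in J$ have ports $x$ and $y$, and put $\Lambda=\Lambda_x\Lambda_y$. The case $0\cdot\infty$ cannot occur, because the true configuration is consistent. The relaxed posterior probability that $Z_a=1$ is
$$t_a=\frac{\theta\Lambda}{1-\theta+\theta\Lambda}.$$
Let $r_a$ be the true posterior probability that $Z_a=1$. By Lemma 9, (F2) and (F3),
$$\mathbb E\sum_a(\sqrt{r_a}-\sqrt{t_a})^2=O(u\kappa_e).\tag{5}$$

Let $\tau$ differ from the true distribution only in giving each $Z_a$ the mean $\theta(2-\theta)$. Name $a$ contributes the factor $t_a(2-\theta)+(1-t_a)(1-\theta)=1+t_a-\theta$ to $Q_\tau/Q_{\tau_0}$. So Lemma 9 also gives
$$\mathbb E\sum_a\ln(1+t_a-\theta)\le O(u\kappa_e).\tag{6}$$

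We claim that, if $C$ is large enough, then at every outcome
$$(\sqrt{t_a}-\sqrt\theta)^2\le2\ln(1+t_a-\theta)+\theta\big(\Psi(\Lambda_x)+\Psi(\Lambda_y)\big)+O(\theta^2).\tag{7}$$
Write $\psi_x=\psi(\Lambda_x)$ and $\psi_y=\psi(\Lambda_y)$.

First suppose that $\Lambda_x,\Lambda_y\le2$. Then $\Lambda-1=-\psi_x-\psi_y+\psi_x\psi_y$. Also $|t_a-\theta|\le\theta|\Lambda-1|$ and $t_a-\theta=\theta(\Lambda-1)+O(\theta^2)$. The left side of (7) is at most $(t_a-\theta)^2/\theta=O(\theta(\psi_x^2+\psi_y^2))$. The first two terms on the right sum to
$$2\theta\psi_x\psi_y+C\theta(\psi_x^2+\psi_y^2)+O(\theta^2),$$
so (7) holds in this case.

Otherwise $\Psi(\Lambda_x)+\Psi(\Lambda_y)\ge C-4$. Since $1+t_a-\theta\ge(1+t_a)(1-\theta)$, the left side of (7) is at most $t_a+\theta\le2\ln(1+t_a-\theta)+5\theta$. So (7) holds once $C\ge9$.

Sum (7) over $J$ and take expectations. The $\Psi$-terms of the linked names contribute $O(\theta m)$, and so do the $O(\theta^2)$ terms. By (6) and Lemma 10,
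$$\mathbb E\sum_a(\sqrt{t_a}-\sqrt\theta)^2=O\Big(u\kappa_e+\frac{m\kappa_e}u+\sqrt{\theta m\cdot u\kappa_e}+\theta m\Big)=O(\kappa_e\sqrt m+\theta m).$$
By (5), the same bound holds with $r_a$ in place of $t_a$.

It remains to relate $r_a$ to $h_a$. Given $\mathcal C$, let $P_0$ and $P_1$ be the two laws defining $h_a$, and let $P=(1-\theta)P_0+\theta P_1$. By Bayes' rule,
$$\mathbb E\big[(\sqrt{r_a}-\sqrt\theta)^2\mid\mathcal C\big]=2\theta\,h^2(P,P_1).$$
Convexity gives $h(P_0,P)\le\sqrt\theta\,h_a\le h_a/2$, so $h_a\le2h(P,P_1)$. Therefore $\theta h_a^2\le2\,\mathbb E[(\sqrt{r_a}-\sqrt\theta)^2\mid\mathcal C]$, and the lemma follows. ∎

### 4.3 Analysis

**Proposition 12.** *Take a chord system with $2T\le L\le n$, weight $W$ and diameter $D_0$. A $KT_1$ algorithm that takes $T$ rounds and $M$ messages on the $n$-node graphs of diameter at most $4D_0+3$ has*
$$M=\Omega\!\left(\frac{n^{3/2}}{W\sqrt{L(L+W)}\;b^{3/2}\log n}\right).$$

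*Proof.* If $m<2\mu$, the claimed bound is $O(n)$ and is trivial. Otherwise use the network of Section 4.1. Its exceptional outcomes add $o(1)$ to the expected number of messages, and Lemma 6 applies.

Put $\kappa=bM/n$ and $\Phi=\kappa\sqrt m+\theta m$. Each message is counted in at most six of the numbers $M_e$, and $M=\Omega(n)$. So $\sum_e\kappa_e=O(L\kappa)$, and Lemma 11 gives $\sum_e\Phi_e=O(L\Phi)$.

The chords have at most $\mu L=O(L\Phi)$ links in expectation. Hence $O(L\Phi)$ links are used in expectation. Each carries at most $2T$ messages, and $bT\le1/\theta$. Therefore
$$H(\Pi)=O(bTL\Phi)=O(L\Phi/\theta).\tag{8}$$

Fix a matching $\mathcal M$. In the protocol of name $a$, let $e^\circ$ denote the additional input on which the ends of $e$ treat $a$ as idle and all other sites treat it as absent. Then
$$d^a_{\mathcal M}(\emptyset,e)\le2d^a_{\mathcal M}(\emptyset,e^\circ)+2d^a_{\mathcal M}(e^\circ,e).$$

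To bound the first term, condition on the public coins, all locations, all bits $Z_a$, and the bits $Y_a$ of the names located outside $\mathcal M$. Apply (F4) to the remaining bits $Y_a$, and keep the terms with $Z_a=0$. Discarding the extra conditioning can only decrease the distances. This gives
$$p(1-\theta)\sum_a\sum_{e\in\mathcal M}d^a_{\mathcal M}(\emptyset,e^\circ)\le2H(\Pi).$$

To bound the second term, let $e\in\mathcal M$. The pair $(\mathcal C,\Gamma)$ defined for $e$ determines $\omega$, the variables $X_f$ for $f\notin\mathcal M$, and the transcript. A name belongs to $J$ with probability $p/2$. So
$$\frac p2\sum_ad^a_{\mathcal M}(e^\circ,e)\le\Phi_e/\theta .$$

Together with (8), these two bounds give $\Delta=O(L\Phi/\theta)$. By Lemma 6, there is an absolute constant $c>0$ such that
$$\kappa\sqrt m+\theta m\ge\frac{c\,m}{\mu W}.$$
Choose $\delta\le c/16$. Since $\mu\le8b$, we have $\theta\le c/(2\mu W)$. Thus $\kappa=\Omega(\sqrt m/(\mu W))$. Substituting $\kappa=bM/n$ and $m=\Theta\big(n/(bL(L+W))\big)$ completes the proof. ∎

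*Proof of Theorem 1.* If $T>n/4$, the message bound is trivial. Otherwise apply Proposition 12 to the chord system of Lemma 8, which has $L=O(T)$ and $W=O(T/D)$. For gossip, substitute $2T$ rounds and $2nT$ messages, as in the proof of Theorem 2. This gives $T^3=\Omega(\sqrt n\,D/(b^{3/2}\log n))$. ∎

## 5 Applications

Throughout this section, $b=\operatorname{polylog} n$.

**Corollary 13.** *Suppose a GOSSIP-CONGEST algorithm spreads a rumor in $(D+n^\eta)\,n^{o(1)}$ rounds on all graphs. Then $\eta\ge1/4$ in $KT_1$, and $\eta\ge1/2$ with named edges.*

*Proof.* We may assume $0<\eta<1$. Take $D=\lceil n^\eta\rceil$. Theorem 1 gives $\eta\ge1/6+\eta/3$, and Theorem 2 gives $\eta\ge1/3+\eta/3$. ∎

The value $\eta=1/2$ is attained by [DMP26].

**Corollary 14.** *For $c_0\log n\le D<n$, spreading a rumor in $\tilde O(D)$ CONGEST rounds on the graphs of diameter at most $D$ takes $\tilde\Theta(n^2/D)$ messages with named edges. It takes $\tilde\Omega(n^{3/2}/D)$ messages in $KT_1$.*

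*Proof.* The lower bounds are Theorems 1 and 2. For the upper bound, run the algorithm of [GP18] with $n^{1-\delta}=D$. ∎

So with named edges, on graphs of polylogarithmic diameter, any algorithm that is nearly as fast as flooding also sends nearly as many messages in the worst case.

**Corollary 15.** *For every $\varepsilon>0$ there is a constant $D$ with the following property. On the graphs of diameter at most $D$, GOSSIP-CONGEST rumor spreading needs $\Omega(n^{1/6-\varepsilon})$ rounds in $KT_1$, and $\Omega(n^{1/3-\varepsilon})$ rounds with named edges.*

*Proof.* Let the algorithm take $T\le n/4$ gossip rounds. Put $L=4T$ and $q=\lceil L^{1/r}\rceil$ for a constant integer $r$. For $1\le j\le L/2$, obtain $i$ by setting the lowest nonzero base-$q$ digit of $j$ to zero, and add the chord $\{\alpha_{2i},\beta_{2j}\}$.

Chords for which this digit has the same position and value form a layer. So $W\le rqL=O(T^{1+1/r})$. Every site is within $2r+2$ steps of $\alpha_0$.

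With $M=2nT$, Proposition 12 gives $T^{3+3/(2r)}=\tilde\Omega(\sqrt n)$, and Proposition 7 gives $T^{3+1/r}=\tilde\Omega(n)$. Take $r$ large. ∎

## 6 Conclusion

Small messages make gossip polynomially slower than flooding, even with shared randomness and full knowledge of the neighbors' IDs. The best additive term lies between $n^{1/4}$ and $n^{1/2}$ in $KT_1$, and is $n^{1/2}$ with named edges, up to subpolynomial factors. An algorithm that improves polynomially on the additive term of [DMP26] must therefore use neighbors' IDs for more than naming edges.

The main question we leave is the exact complexity in $KT_1$. Our proof loses in one identifiable place. With named edges, each name costs one edge. In $KT_1$, each name costs two nodes, and the names must outnumber the messages exchanged between sites. A version of Lemma 5 that does not place one ID in several sites might avoid this loss.
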